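\documentclass[letterpaper, 9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{prp}{Proposition}

\title{Two Gradient Iterations per Sample Semiglobally Stabilize Single-Input Linear MPC with Tuned Stage Weights and Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-distributed Model Predictive Control (MPC) runs a few iterations of an optimizer at each sampling instant. For unstable plants, small-gain guarantees ask for more iterations as the desired region of attraction grows. This paper shows that tuning can remove this trade-off. Consider any stabilizable single-input linear plant with a symmetric input bound, and any compact subset of its null controllable region. We construct a horizon, stage-dependent quadratic weights with cross terms, and a diagonal preconditioner such that two or more projected gradient iterations per sample exponentially stabilize this set from a zero initial guess. The preconditioned Hessian has condition number arbitrarily close to one. The horizon may be long, so the result bounds iterations and not arithmetic operations. It extends to $m$ inputs if the prediction model receives $m$ auxiliary states, and a three-input example shows that it fails without them. Further lower bounds hold for controllable single-input plants with $n\geq3$ states and distinct real eigenvalues larger than one. For these plants one iteration is not enough, and no fixed number is enough with stationary weights and a Riccati terminal cost. Moreover, keeping a given LQR law near the origin while covering a fraction $1-\eps$ of the region forces a condition number of order at least $1/\eps$.
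\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) computes its input from the solution of an Optimal Control Problem (OCP). When there is no time to solve the OCP, one can apply a few iterations of an optimization method to the previous estimate and use the result. This is known as Time-distributed Optimization (TDO) \cite{liao2020}. Its basic question is how many iterations are needed for closed-loop stability.

Liao-McPherson, Skibik, Leung, Kolmanovsky and Nicotra \cite{source} gave an explicit sufficient number for input constrained linear MPC solved by projected gradient methods. They also observed that the designer can lower this number by preconditioning, by changing the weights, or by shortening the horizon. For unstable plants these mechanisms meet a conflict. A large region of attraction calls for a long horizon, while the condition number of the Hessian, and with it the iteration bound, grows exponentially with the horizon. The analysis in \cite{source} leaves open how far the three mechanisms can go when they are used together.

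Later work provides region of attraction estimates \cite{leung2021} and transient cost bounds \cite{karapetyan2023} under similar iteration thresholds. A single iteration is known to suffice if the sampling period can be made small enough \cite{zanelli2021,chen2025,digregorio2026}. Schemes that shift the previous plan and rely on descent \cite{scokaert1999,vanparys2019} also need few iterations, but for unstable plants the descent argument starts from a plan that is already stabilizing. The effect of the weights on conditioning is studied in \cite{mcinerney2019} and, for shrinking horizons, in \cite{vanleeuwen2025}. The horizon-independent preconditioner of \cite{mcinerney2020} applies to stable or prestabilized models, and prestabilization destroys the simple projection. The maximal region of attraction is obtained in \cite{grammatico2012} with polyhedral terminal ingredients and exact optimization. Saturated linear feedback approaches it for planar antistable systems \cite{hu2001}.

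In this paper, we treat the horizon, the weights and the diagonal preconditioner as design variables, and we allow the weights to vary along the horizon. The plant, the constraints, the solver and the warmstart are those of \cite{source}, with a symmetric box as the input set. We make three contributions.

(i) For every stabilizable single-input plant and every compact subset of its null controllable region, we construct a design that stabilizes this set with any number $\ell\geq2$ of iterations per sample, starting from a zero guess (Theorem~\ref{thm:main}). Its condition number is arbitrarily close to one. With $m$ inputs, the same holds after adding $m$ states to the prediction model.

(ii) We show that the statement cannot be strengthened in three natural ways. There are plants for which one iteration fails (Theorem~\ref{thm:one}), plants for which every fixed number fails with stationary weights and a Riccati terminal cost (Theorem~\ref{thm:stationary}), and three-input plants for which every fixed number fails without the added states (Theorem~\ref{thm:multi}).

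(iii) We identify a price of good conditioning. For a class of single-input antistable plants, any design that keeps a given LQR law near the origin and covers a fraction $1-\eps$ of the region has condition number at least $c/\eps$ (Theorem~\ref{thm:lqr}).

To our knowledge, (i) is the first guarantee for unstable plants in which the iteration count depends neither on the plant nor on the region, and which requires neither fast sampling nor an initial solve. The computational burden moves from the iterations to the horizon, whose entries are updated in parallel. We do not claim a reduction in arithmetic.

The construction uses the instability of the plant. Relative to the growth of the unstable modes, inputs late in the horizon have almost no influence. Their bounds can therefore serve as nearly independent saturation units. The first iteration evaluates these units, and the second collects their outputs in the applied input. Viewing solver iterations or quadratic programs as network layers is a known idea \cite{gregor2010,amos2017}. So is realizing a prescribed feedback law by a parametric program \cite{baes2008,hempel2015}, although those constructions are free to choose the constraints or a general convex cost. We also use the value function estimates of \cite{source}, low-gain feedback \cite{lin1996}, and Fourier-based ridge approximation in the spirit of \cite{barron1993}.

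\textbf{Notation:} The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_W^2=x^TWx$. The extreme eigenvalues of $H\succ0$ are $\lambda^\pm(H)$, and $\kappa(H)$ is their ratio. The map $\sat$ clips each entry of a vector to $[-1,1]$. A matrix is antistable if all its eigenvalues have modulus larger than one. Unless stated otherwise, $c,c',q$ are positive constants that depend only on the plant and may change from line to line.

\section{Problem Setting}
Consider the plant
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\reals^n,\quad u_k\in\mc U\subset\reals^m.
\end{equation}
\begin{ass}\label{ass:plant}
The pair $(A,B)$ is stabilizable and $\mc U=[-1,1]^m$.
\end{ass}
The \emph{null controllable region} $\mc C$ is the set of initial states from which some admissible input sequence achieves $x_k\to0$. No controller has a larger region of attraction.

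Given the measured state $x$, the OCP is
\begin{subequations}\label{eq:ocp}
\begin{align}
\min_{\xi,\mu}\quad&\|\xi_N\|_P^2+\sum_{i=0}^{N-1}\|(\xi_i,\mu_i)\|_{M_i}^2\\
\mathrm{s.t.}\quad&\xi_{i+1}=A\xi_i+B\mu_i,\quad \xi_0=x,\quad\mu_i\in\mc U,
\end{align}
\end{subequations}
with $P\succ0$ and $M_i\succ0$. The weights are \emph{stationary} if all $M_i$ are equal and $P$ is the stabilizing solution of the associated Riccati equation. The formulation in \cite{source} is stationary with $M_i=\diag(Q,R)$.

For $m\geq2$ we also use the \emph{augmented model}. It appends to $\xi_i$ a vector $\omega_i\in\reals^m$ with
\begin{equation}\label{eq:aug}
\omega_{i+1}=2\omega_i+\mu_i,\qquad\omega_0=0,
\end{equation}
and lets the weights act on the enlarged state. This adds no inputs and no inequality constraints. The augmented model is used only where we say so.

The unstable modes determine the size of $\mc C$. Let $T\in\reals^{p\times n}$ have full row rank and satisfy $TA=A_uT$, where $A_u$ carries all eigenvalues of $A$ of modulus larger than one. The pair $(A_u,B_u)$ with $B_u=TB$ is controllable. Define
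\begin{equation}\label{eq:zonotope}
a_j=A_u^{-j-1}B_u,\qquad\mc Y=\Big\{\sum_{j\geq0}a_jt_j~\Big|~t_j\in\mc U\Big\}.
\end{equation}
The set $\mc Y$ is compact, convex and symmetric. Restricting the sum to $j<l$ gives the set $\mc Y_l$ of states of $(A_u,B_u)$ that can be steered to zero in $l$ steps. The following facts are standard \cite{hu2002}.

\begin{lem}\label{lem:region}
Let Assumption~\ref{ass:plant} hold. Every compact $\mc X\subset\mc C$ satisfies $T\mc X\subseteq(1-\eps)\mc Y$ for some $\eps\in(0,\frac12]$. For each $\eps\in(0,\frac12]$, we have $(1-\eps)\mc Y\subseteq\mc Y_l$ for some $l\leq c\log(1/\eps)$.
\end{lem}
\begin{proof}
By controllability, $\mc Y_p$ is a neighborhood of zero. Since $\mc Y=\mc Y_l+A_u^{-l}\mc Y$, each $\mc Y_l$ lies in the interior of $\mc Y$. If $x_k\to0$, then $Tx_k\in\mc Y_p$ for some $k$, so $Tx_0\in\mc Y_{k+p}$. Compactness gives the first claim. For the second, choose $l$ with $A_u^{-l}\mc Y\subseteq\eps\mc Y$ and compare support functions.
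\end{proof}

If $A$ is antistable we take $T=I$, and $\mc C$ is the interior of $\mc Y$.

\section{Optimization Strategy}
\subsection{Preconditioned Projected Gradient Method}
With $z=(\mu_0,\ldots,\mu_{N-1})$, eliminating the states turns \eqref{eq:ocp} into
\begin{equation}\label{eq:condensed}
\min_{z\in\mc U^N}\ f(z,x)=z^THz+2z^TGx+x^TWx.
\end{equation}
Its minimizer is $S(x)$, and the optimal MPC law is $\Xi S(x)$, where $\Xi z=\mu_0$. For a diagonal $D\succ0$, put $\tilde H=D^{\frac12}HD^{\frac12}$. The Projected Gradient Method (PGM) of \cite{source}, applied in the variable $D^{-\frac12}z$, is
\begin{equation}\label{eq:pgm}
\mc T(z,x)=\sat\big(z-\alpha D(Hz+Gx)\big),
\end{equation}
with $\alpha=2/(\lambda^+(\tilde H)+\lambda^-(\tilde H))$. We write $\mc T^\ell$ for $\ell$ iterations at fixed $x$, and $\mc T^\infty(z,x)=S(x)$ for their limit. The coupled system is
\begin{subequations}\label{eq:loop}
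\begin{align}
z_k&=\mc T^{\ell_k}(z_{k-1},x_k),\\
x_{k+1}&=Ax_k+B\Xi z_k.
\end{align}
\end{subequations}

A \emph{design} is a choice of $N$, $M_0,\ldots,M_{N-1}$, $P$ and $D$. Its condition number is $\kappa=\kappa(\tilde H)$. It \emph{stabilizes $\mc X$ with $\ell$ iterations} if, for $\ell_k\equiv\ell$, the origin of \eqref{eq:loop} is asymptotically stable and attracts every solution with $x_0\in\mc X$ and $z_{-1}=0$.

\subsection{Feedback Laws Computed in Two Iterations}
Consider a feedback law with one layer of $J$ saturations,
\begin{equation}\label{eq:net}
\pi(x)=-Kx+\Theta^T\sat(CTx),
\end{equation}
where $C\in\reals^{J\times p}$ and $\Theta\in\reals^{J\times m}$. The next theorem shows that two PGM iterations can compute $\sat\pi(x)$ to any accuracy when $Ca_0=0$. It uses only that $TA=A_uT$ with $A_u$ antistable, so it also applies to the augmented model.

\begin{thm}\label{thm:realize}
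Suppose that $J=0$, or that $Ca_0=0$ and $a_0$ has full column rank. Let $\Lambda=2+\|K\|+\|\Theta\|+\|C\|_F$ and $\varrho\in(0,1)$. There is a design with $\kappa\leq1+\varrho$ and $N\leq J+c\log(\Lambda/\varrho)$, a norm $\|\cdot\|_*\geq\|\cdot\|$ on $\reals^{Nm}$, and a map $S_0$ such that
\begin{equation}\label{eq:two}
\|\mc T^\ell(z,x)-S_0(x)\|_*\leq\varrho\,(\|z\|_*+\|x\|)
\end{equation}
for all $z$, $x$ and $2\leq\ell\leq\infty$. The map $S_0$ satisfies $S_0(0)=0$, $\Xi S_0(x)=\sat\pi(x)$, and $\|S_0(x)-S_0(x')\|_*\leq c\Lambda^2\|x-x'\|$.
\end{thm}
\begin{proof}
Let $\vartheta\in(0,1)$ be a small parameter. The quantities $\Lambda_1,\Lambda_2,\ldots$ below are bounded by polynomials in $\Lambda$, independently of $\vartheta$.

\emph{The design.} Put $h=\vartheta^{-2}$. Let $j_0\geq0$ be the least integer with $\sum_{i>j_0}\|a_i\|_F^2\leq\vartheta^2$, and set $N=j_0+J+1$. Reorder $z$ as $(u,w,v)$. Here $u=\mu_0$, the entry $v_j$ is the first component of $\mu_{j_0+j}$ for $j=1,\ldots,J$, and $w$ holds all other entries. The vector
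\begin{equation}\label{eq:pullback}
y_i=A_u^{-i}T\xi_i=Tx+\sum_{l<i}a_l\mu_l
\end{equation}
is a linear function of $\xi_i$ alone. Let $a_0^\dagger$ be the pseudoinverse of $a_0$, and set
\begin{gather*}
C_h=C+h^{-1}\Theta a_0^\dagger,\qquad K_0=K-\Theta^TCT,\\
\rho_j=v_j+(C_hy_{j_0+j})_j,\qquad j=1,\ldots,J.
\end{gather*}
We take $D=\diag(I,h^{-2}I,h^{-1}I)$ and the cost
\begin{equation}\label{eq:cost}
\|u+K_0x\|^2+h^2\|w\|^2+h\|\rho\|^2+\tau\sum_{i=0}^N\|\xi_i\|^2.
\end{equation}
Each $\rho_j$ involves only the state and input of stage $j_0+j$. Thus \eqref{eq:cost} has the form \eqref{eq:ocp}, with positive definite weights when $\tau>0$.

\emph{Conditioning.} First let $\tau=0$. Since $C_ha_0=\Theta/h$, \eqref{eq:pullback} gives
\begin{equation*}
\rho=v+C_hTx+h^{-1}\Theta u+Ew+Lv.
\end{equation*}
The nonzero entries of $E$ and $L$ are products of a row of $C_h$ and a column of some $a_i$, and only indices $i>j_0$ occur in $L$. Hence $\|E\|\leq\Lambda_1$ and $\|L\|\leq\Lambda_1\vartheta$. Moreover,
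\begin{equation*}
\tilde H=Y^TY,\qquad Y=\begin{bmatrix}I&0&0\\0&I&0\\\vartheta\Theta&\vartheta E&I+L\end{bmatrix}.
\end{equation*}
Therefore $\kappa-1$ and $|\alpha-1|$ are at most $\Lambda_2\vartheta$, provided $\Lambda_2\vartheta\leq1$.

\emph{One iteration.} The three blocks of $D(Hz+Gx)$ are
\begin{equation*}
u+K_0x+\Theta^T\rho,\qquad w+h^{-1}E^T\rho,\qquad(I+L^T)\rho.
\end{equation*}
With $\rho^0=v+CTx+Ew$, define
\begin{equation*}
\mc T_0(z,x)=\big(\sat(-K_0x-\Theta^T\rho^0),\ 0,\ \sat(v-\rho^0)\big).
\end{equation*}
This map is $\Lambda_3$-Lipschitz and vanishes at zero. Since $\sat$ is nonexpansive,
\begin{equation}\label{eq:close}
\|\mc T(z,x)-\mc T_0(z,x)\|\leq\Lambda_3\vartheta(\|z\|+\|x\|).
\end{equation}
The matrices in \eqref{eq:pgm} are continuous in $\tau$. We now fix $\tau>0$ so small that the bound on $\kappa$ and \eqref{eq:close} persist with $\Lambda_2,\Lambda_3$ doubled.

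\emph{Several iterations.} Put $S_0(x)=(\sat\pi(x),0,-\sat(CTx))$. If $w=0$, one step of $\mc T_0$ sets $v=-\sat(CTx)$, and a second step sets $u=\sat\pi(x)$. Every step sets $w=0$. Thus, for all $z$,
\begin{equation*}
\mc T_0^3(z,x)=S_0(x),\qquad\|\mc T_0^2(z,x)-S_0(x)\|\leq\Lambda_4\|w\|.
\end{equation*}
By \eqref{eq:close}, $\mc T^j$ and $\mc T_0^j$ differ by at most $\Lambda_4\vartheta(\|z\|+\|x\|)$ for $j\leq3$. If $\Lambda_4\vartheta\leq\frac12$, it follows that $\|\mc T^3(z,x)\|\leq\frac12\|z\|+\Lambda_5\|x\|$. All iterates are then bounded by $\Lambda_6(\|z\|+\|x\|)$.

Apply these estimates directly if $\ell=2$, and to the last three iterations if $\ell\geq3$. This gives
\begin{equation*}
\|\mc T^\ell(z,x)-S_0(x)\|\leq\Lambda_7\|w\|+\Lambda_7\vartheta(\|z\|+\|x\|).
\end{equation*}
By \eqref{eq:close} for the last iteration, the $w$-block of $\mc T^\ell(z,x)$ has norm at most $\Lambda_7\vartheta(\|z\|+\|x\|)$. Define $\|z\|_*=\|z\|+\vartheta^{-\frac12}\|w\|$. The two bounds yield \eqref{eq:two} with $3\Lambda_7\sqrt\vartheta$ in place of $\varrho$, and the case $\ell=\infty$ follows by taking limits.

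All requirements are met by $\vartheta=\varrho^2/\Lambda_8$. Since $a_i$ decays geometrically, the bound on $N$ follows. The Lipschitz bound holds because $S_0$ has a zero $w$-block.
\end{proof}

\begin{rmk}
The late stages are much heavier than the first one. They therefore drive $u$ through the fixed matrix $\Theta^T$, while $u$ acts on them only through $\Theta/h$. The preconditioned Hessian sees the geometric mean $\Theta/\sqrt h$ of the two couplings. This is why it can be close to the identity while the feedback law is far from a saturated linear one.
\end{rmk}

\section{Stability Analysis of the Coupled System}
It remains to find a stabilizing law \eqref{eq:net} with $Ca_0=0$. This condition forces $\pi$ to be affine along $a_0$. For a single input, we show that it costs nothing in terms of the region of attraction.

\subsection{A Reference Law for the Unstable Modes}
\begin{lem}\label{lem:reference}
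Let Assumption~\ref{ass:plant} hold, $p\geq1$, and $\eps\in(0,\frac12]$. There are maps $\psi:\reals^p\to\reals$ and $\pi^\circ:\reals^p\to\reals^m$, and numbers $\chi,r_\psi\leq\eps^{-q}$, with the following properties.
\begin{enumerate}
\item[(i)] $\psi$ is $\sqrt\chi$-Lipschitz, $\psi(0)=0$, and $\psi(\zeta)\geq\|\zeta\|$. The set $\Omega=\{\psi\leq r_\psi\}$ contains $(1-\eps)\mc Y$.
\item[(ii)] With $\beta=\sqrt{1-1/\chi}$, every $\zeta\in\Omega$ satisfies
\begin{equation*}
\psi\big(A_u\zeta+B_u\sat\pi^\circ(\zeta)\big)\leq\beta\psi(\zeta).
\end{equation*}
\item[(iii)] $\pi^\circ$ is odd and $c\chi$-Lipschitz. It equals a linear map $-K^\circ\zeta$ on a ball around zero. The ball and $K^\circ$ do not depend on $\eps$.
\item[(iv)] If $m=1$, then $\pi^\circ(\zeta+ta_0)=\pi^\circ(\zeta)-t$ for all $\zeta$ and $t$.
\end{enumerate}
\end{lem}
\begin{proof}
Consider the stationary OCP for $(A_u,B_u)$ with $Q=I$, $R=I$ and horizon $N_0$. In this proof $H,G,W,S,P$ refer to that OCP. Let $V$ be its value function, $\psi=\sqrt V$, and $\chi=\|W\|$. By \cite[Lemmas 2--4]{source}, $\psi(\zeta)\geq\|\zeta\|_P\geq\|\zeta\|$ and $|\psi(\zeta)-\psi(\zeta')|\leq\|\zeta-\zeta'\|_W$. Also,
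\begin{equation}\label{eq:decrease}
\psi(A_u\zeta+B_u\Xi S(\zeta))\leq\beta\psi(\zeta)
\end{equation}
whenever the LQR input at the optimal terminal state is admissible.

We secure this condition as in \cite{limon2006}. Let $r>0$ be such that LQR trajectories starting in the ball of radius $r$ never violate the constraint. If $V(\zeta)\leq N_0r^2$, some optimal state $\xi_i$ with $i<N_0$ lies in this ball. From there the optimal plan is the LQR plan, which is feasible and is the unconstrained optimum. Thus \eqref{eq:decrease} holds on $\Omega$ with $r_\psi^2=N_0r^2$.

By Lemma~\ref{lem:region}, states in $(1-\eps)\mc Y$ can be steered to zero in $l\leq c\log(1/\eps)$ steps without leaving $\mc Y$. Hence $V\leq cl$ on that set if $N_0\geq l$. A horizon $N_0\leq c'\log(1/\eps)$ therefore gives (i), with $\chi\leq e^{cN_0}\leq\eps^{-q}$.

For $m\geq2$, take $\pi^\circ=\Xi S$. It is odd and equals the LQR law on the ball. It is $\sqrt\chi$-Lipschitz because $H\succeq I$ and, by \cite[Corollary 2]{source}, $\|S(\zeta)-S(\zeta')\|_H\leq\|G(\zeta-\zeta')\|_{H^{-1}}\leq\|\zeta-\zeta'\|_W$.

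For $m=1$, take instead
\begin{equation}\label{eq:greedy}
\pi^\circ(\zeta)=\arg\min_{u\in\reals}V(A_u\zeta+B_uu).
\end{equation}
The function $V$ is even and $V(\zeta)-\|\zeta\|^2$ is convex, so $\pi^\circ$ is well defined and odd. A convex function of one variable is minimized over an interval by clipping its unconstrained minimizer. Hence $\sat\pi^\circ(\zeta)$ does at least as well as $\Xi S(\zeta)$ in \eqref{eq:decrease}, which proves (ii).

The function $V(\zeta)-\|\zeta\|_W^2$ is a minimum of affine functions and is therefore concave. Since $V$ is convex, $\nabla V$ exists and is $2\chi$-Lipschitz. The optimality condition of \eqref{eq:greedy} and strong convexity then give the Lipschitz constant $\chi\|A_u\|/\|B_u\|$. On the ball of radius $r$ we have $V=\|\cdot\|_P^2$. Thus, on a fixed smaller ball, \eqref{eq:greedy} is solved by $K^\circ=B_u^TPA_u/(B_u^TPB_u)$. Finally, (iv) follows from $A_ua_0=B_u$.
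\end{proof}

\subsection{A Stabilizing Law with One Layer of Saturations}
We need an approximation whose error vanishes at the origin. The following lemma is proved in the appendix.

\begin{lem}\label{lem:ridge}
Let $\varphi:\reals^d\to\reals$ be odd, $L_0$-Lipschitz, and zero on the ball of radius $r_0>0$ around the origin. For all $R_0,\gamma>0$ there are $J$, $\theta\in\reals^J$ and $C\in\reals^{J\times d}$ such that
\begin{equation*}
|\varphi(y)-\theta^T\sat(Cy)|\leq\gamma\|y\|\quad\text{for }\|y\|\leq R_0.
\end{equation*}
For fixed $d$ and $r_0$, the numbers $J$, $\|\theta\|$ and $\|C\|_F$ are bounded by a polynomial in $L_0$, $R_0$ and $1/\gamma$.
\end{lem}

Eigenvalues on the unit circle are handled by low-gain feedback.

\begin{lem}[\cite{lin1996}]\label{lem:lowgain}
Let $(A_0,B)$ be stabilizable, with all eigenvalues of $A_0$ in the closed unit disc. For every $\gamma>0$ there is a matrix $F$ such that $A_0+BF$ is Schur and $\|F(A_0+BF)^k\|\leq\gamma$ for all $k\geq0$.
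\end{lem}

Fix a closed ball $\mc B\subset\reals^n$ around zero, of radius $r_B$, with $T\mc B\subseteq\frac12\mc Y$.

\begin{prp}\label{prp:law}
Let Assumption~\ref{ass:plant} hold and let $\mc X\subset\mc C$ be compact. There is a law \eqref{eq:net}, with $Ca_0=0$ if $m=1$, such that the iterates of $g(x)=Ax+B\sat\pi(x)$ satisfy
\begin{equation}\label{eq:ideal}
\|g^k(x)\|\leq\Gamma_0\lambda_0^k\|x\|,\qquad x\in\mc X\cup\mc B,
\end{equation}
for some $\Gamma_0$ and $\lambda_0\in(0,1)$. If $A$ is antistable and $\mc X=(1-\eps)\mc Y$ with $\eps\leq\frac12$, then $J$, $\Lambda$, $\Gamma_0$ and $1/(1-\lambda_0)$ are at most $\eps^{-q}$.
\end{prp}
\begin{proof}
If $p=0$, apply Lemma~\ref{lem:lowgain} and take $\pi(x)=Fx$. Otherwise, choose $\eps$ by Lemma~\ref{lem:region} and apply Lemma~\ref{lem:reference}. Put $\sigma=\sqrt\chi\|B_u\|$ and $\varphi(\zeta)=\pi^\circ(\zeta)+K^\circ\zeta$. This map is odd, Lipschitz and zero near the origin.

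If $m=1$, property (iv) implies that $K^\circ a_0=1$ and that $\varphi$ is constant along $a_0$. We then apply Lemma~\ref{lem:ridge} on the hyperplane $a_0^\perp$, so that $Ca_0=0$. If $m\geq2$, we apply it to each component of $\varphi$. In both cases we obtain $\tilde\pi(\zeta)=-K^\circ\zeta+\Theta^T\sat(C\zeta)$ with
\begin{equation*}
\|\tilde\pi(\zeta)-\pi^\circ(\zeta)\|\leq\frac{1-\beta}{2\sigma}\|\zeta\|,\qquad\zeta\in\Omega.
\end{equation*}
Let $\beta_1=(1+\beta)/2$. By (i) and (ii), for $\zeta\in\Omega$ and $e\in\reals^m$,
\begin{equation}\label{eq:iss}
\psi\big(A_u\zeta+B_u\sat(\tilde\pi(\zeta)+e)\big)\leq\beta_1\psi(\zeta)+\sigma\|e\|.
\end{equation}
If $A$ is antistable, take $\pi=\tilde\pi$, $\Gamma_0=\sqrt\chi$ and $\lambda_0=\beta_1$. The size bounds follow from Lemmas~\ref{lem:reference} and \ref{lem:ridge}.

In general, choose $r_1\in(0,r_\psi]$ such that, on $\Omega_1=\{\psi\leq r_1\}$, the map $\tilde\pi$ equals a linear map $-\tilde K\zeta$ and satisfies $\|\tilde\pi(\zeta)\|\leq\frac12$. By \eqref{eq:iss}, $A_u-B_u\tilde K$ is Schur. Hence $A_0=A-B\tilde KT$ satisfies the hypotheses of Lemma~\ref{lem:lowgain}. Set
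\begin{equation*}
\bar e=\min\{1/2,\ (1-\beta_1)r_1/(2\sigma)\}
\end{equation*}
and choose $k_1$ with $\beta_1^{k_1}r_\psi\leq r_1/2$. For disturbances $\|e\|\leq\bar e$, \eqref{eq:iss} shows that $\Omega$ and $\Omega_1$ are invariant and that $\Omega$ is mapped into $\Omega_1$ in $k_1$ steps.

Let $R_1$ bound the norm of all states reachable from $\mc X\cup\mc B$ within $k_1$ steps under admissible inputs. Take $F$ from Lemma~\ref{lem:lowgain} with $\gamma=\bar e/R_1$, and put $\pi(x)=\tilde\pi(Tx)+Fx$. Then $\|Fx_k\|\leq\bar e$ for $k\leq k_1$, so $Tx_{k_1}\in\Omega_1$. For $k\geq k_1$, induction shows that $Tx_k\in\Omega_1$, that $x_k=(A_0+BF)^{k-k_1}x_{k_1}$, that $\|Fx_k\|\leq\bar e$, and that the input is not clipped. Since $g$ is globally Lipschitz and $g(0)=0$, \eqref{eq:ideal} follows.
\end{proof}

\subsection{Stability with Two Iterations}
We can now state the main result.

\begin{thm}\label{thm:main}
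Let Assumption~\ref{ass:plant} hold, let $\mc X\subset\mc C$ be compact, and let $\delta\in(0,1)$. Use the plant model if $m=1$ and the augmented model \eqref{eq:aug} if $m\geq2$. There is a design with $\kappa\leq1+\delta$, and there are constants $\Gamma$ and $\lambda<1$, with the following property. For every sequence $2\leq\ell_k\leq\infty$, the solutions of \eqref{eq:loop} satisfy
\begin{equation*}
\|(x_k,z_{k-1})\|\leq\Gamma\lambda^k\|(x_0,z_{-1})\|
\end{equation*}
whenever $(x_0,z_{-1})$ lies in $\mc X\times\{0\}$ or in a fixed neighborhood of the origin. If $A$ is antistable and $\mc X=(1-\eps)\mc Y$ with $\eps\leq\frac12$, one can take $N\leq\eps^{-q}+c\log(1/\delta)$.
\end{thm}
\begin{proof}
Take $\pi$ from Proposition~\ref{prp:law}. If $m=1$, it satisfies the hypothesis of Theorem~\ref{thm:realize}, since $a_0\neq0$ when $p\geq1$. If $m\geq2$, apply that theorem to the augmented model, with
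\begin{equation*}
\hat T=\begin{bmatrix}T&0\\0&I\end{bmatrix},\quad\hat a_0=\begin{bmatrix}a_0\\I/2\end{bmatrix},\quad\hat C=\begin{bmatrix}C&-2Ca_0\end{bmatrix}.
\end{equation*}
Here $\hat a_0$ has full column rank, $\hat C\hat a_0=0$, and $\hat C\hat T(x,0)=CTx$. In both cases we obtain \eqref{eq:two} for a value $\varrho\leq\delta$ chosen below.

For $s=(x,z)$ put $|s|=\|x\|+\|z\|_*$. One step of \eqref{eq:loop} and its idealization are
\begin{align*}
\Phi_\ell(s)&=\big(Ax+B\Xi\mc T^\ell(z,x),\ \mc T^\ell(z,x)\big),\\
\Phi(s)&=\big(g(x),\ S_0(x)\big).
\end{align*}
By \eqref{eq:two}, $|\Phi_\ell(s)-\Phi(s)|\leq\varrho_1|s|$, where $\varrho_1=(1+\|B\|)\varrho$. The map $\Phi$ vanishes at zero and has a Lipschitz constant $\Lambda_0=c\Lambda^2$ that is independent of $\varrho$. By \eqref{eq:ideal}, $|\Phi^k(s)|\leq\Lambda_0\Gamma_0\lambda_0^{k-1}|s|$ if $x\in\mc X\cup\mc B$.

Let $R_X\geq r_B$ bound the norms of points of $\mc X$. Choose $k_0\geq1$, and then $\varrho$, so that $\varrho_1\leq1$ and
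\begin{equation*}
\Lambda_0\Gamma_0\lambda_0^{k_0-1}\leq\frac{r_B}{4R_X},\qquad k_0\varrho_1(\Lambda_0+1)^{k_0}\leq\frac{r_B}{4R_X}.
\end{equation*}
By telescoping, any composition of $k_0$ maps $\Phi_{\ell_k}$ differs from $\Phi^{k_0}$ by at most $k_0\varrho_1(\Lambda_0+1)^{k_0}|s|$. Hence $|s_{k_0}|\leq r_B|s_0|/(2R_X)$ whenever $x_0\in\mc X\cup\mc B$. Thus $k_0$ steps map both $\mc X\times\{0\}$ and $\{|s|\leq r_B\}$ into $\{|s|\leq r_B\}$, and they at least halve $|s|$. Each intermediate step multiplies $|s|$ by at most $\Lambda_0+1$. Equivalence of norms gives the exponential bound.

In the antistable case, Proposition~\ref{prp:law} bounds $J$, $\Lambda$ and $k_0$ by powers of $1/\eps$. We can take $\log(1/\varrho)\leq ck_0\log\Lambda+\log(1/\delta)$, and the bound on $N$ follows from Theorem~\ref{thm:realize}.
\end{proof}

\begin{rmk}
The same design works for optimal MPC and for every schedule of at least two iterations. The solver may therefore be interrupted at any point after its second iteration.
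\end{rmk}

\section{Discussion and Limits of Tuning}
We now examine which features of Theorem~\ref{thm:main} are necessary. Throughout this section, designs use the plant model without augmentation. We call the columns of $a_0,a_1,\ldots$ the \emph{generators} of $\mc Y$.

\begin{ass}\label{ass:general}
The matrix $A$ is antistable, $\mc U=[-1,1]^m$, and any $n$ generators are linearly independent.
\end{ass}

Two families of plants satisfy this assumption.

\textbf{Real Modes:} Let $m=1$, let $(A,B)$ be controllable, and let $A$ have eigenvalues $1<\lambda_1<\cdots<\lambda_n$. In suitable coordinates, $A=\diag(\lambda_i)$ and $B=(1,\ldots,1)$. For $b\neq0$, we have $b^Ta_j=\sum_ib_i\lambda_i^{-j-1}$. A sum of $l$ real exponentials with nonzero coefficients has at most $l-1$ real zeros, so Assumption~\ref{ass:general} holds.

\textbf{Expanding Rotation:} Let $m=n=3$ and $A=2O$, where $O$ is a rotation through an irrational fraction of a full turn. Assumption~\ref{ass:general} holds for almost every $B$, because each of the countably many determinants involved is a nonzero polynomial in $B$. Indeed, three generators from one generic column of $B$ are multiples of three distinct points on a circle whose plane misses the origin. In any other triple, some column of $B$ occurs exactly once and can be chosen freely. We fix such a $B$.

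Call a map $u(\cdot)$ with values in $\mc U$ \emph{$\eps$-safe} if $Ax+Bu(x)\in\mc Y$ for all $x\in(1-\eps)\mc Y$. If a design stabilizes $(1-\eps)\mc Y$ with $\ell$ iterations, its first input $u(x)=\Xi\mc T^\ell(0,x)$ is $\eps$-safe. All lower bounds below use only this consequence of stability.

Choose $n-1$ generators and a vector $b\neq0$ orthogonal to them. The \emph{facet} that they span consists of the points $\sum_ja_jt_j$ in which every other generator $a$ has coefficient $\sign(b^Ta)$. At its \emph{center}, the $n-1$ free coefficients are zero.

\begin{lem}\label{lem:forced}
Let Assumption~\ref{ass:general} hold, and let $u_\eps$ be $\eps$-safe along a sequence $\eps\to0$. If $x=\sum_ja_jt_j$ lies in a facet, then $u_\eps((1-\eps)x)\to-t_0$.
\end{lem}
\begin{proof}
Any limit point $u$ satisfies $Ax+Bu\in\mc Y$. Multiplying by $A^{-1}$ gives $x=\sum_ja_jt_j'$ with $t_j'\in\mc U$ and $t_0'=-u$. Since $x$ maximizes $b^Tx$ over $\mc Y$, the two expansions agree on every generator not orthogonal to $b$. Only the $n-1$ chosen generators remain, and these are independent.
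\end{proof}

We will use two properties of every design. First, with $\Delta=\alpha D$,
\begin{equation}\label{eq:step}
0\prec\Delta^{\frac12}H\Delta^{\frac12}\preceq2I.
\end{equation}
Second, the stages $i\geq1$ depend on $(x,\mu_0)$ only through $\xi_1=A(x+a_0\mu_0)$. Hence, for some $\Psi\in\reals^{m\times m}$,
\begin{equation}\label{eq:structure}
Ga_0=H\Xi^T+\Xi^T\Psi.
\end{equation}

\subsection{Use a single iteration}
\begin{lem}\label{lem:pieces}
Let Assumption~\ref{ass:general} hold with $m=1$ and $n\geq3$. For every integer $\nu$ there is $\eps>0$ such that no $\eps$-safe map has its graph covered by the graphs of $\nu$ affine functions.
\end{lem}
\begin{proof}
Suppose such maps $u_\eps$ exist for a sequence $\eps\to0$. For $j=1,\ldots,n\nu$, choose a facet whose spanning generators include $a_0$ and $a_j$. In each facet, choose $n\nu$ points, any $n$ of which are affinely independent. Label each point $x$ by the index of an affine function that agrees with $u_\eps$ at $(1-\eps)x$. Along a subsequence the labels are constant.

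In each facet some label occurs at least $n$ times, and one label has this property in at least $n$ of the facets. Let $k_\eps$ be the gradient of the corresponding affine function. By Lemma~\ref{lem:forced}, $k_\eps^Ta_0\to-1$, while $k_\eps^Ta_j\to0$ for $n$ distinct indices $j\geq1$. These $a_j$ span $\reals^n$, which is a contradiction.
\end{proof}

\begin{thm}\label{thm:one}
Let Assumption~\ref{ass:general} hold with $m=1$ and $n\geq3$. There is $\eps>0$ such that no design stabilizes $(1-\eps)\mc Y$ with one iteration.
\end{thm}
\begin{proof}
The first input is $\sat(-\Xi\Delta Gx)$. Apply Lemma~\ref{lem:pieces} with $\nu=3$.
\end{proof}

For these plants, the least iteration count at which every compact subset of $\mc C$ can be stabilized by tuning is therefore exactly two.

\subsection{Keep the weights stationary}
\begin{thm}\label{thm:stationary}
Consider a Real Modes plant with $n\geq3$. For every finite $\ell$ there is $\eps>0$ such that no design with stationary weights stabilizes $(1-\eps)\mc Y$ with $\ell$ iterations, whatever its horizon, weights and diagonal preconditioner.
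\end{thm}
\begin{proof}
Let $\bar K$ be the LQR gain of the weights. Completing the square and scaling the cost, which does not change \eqref{eq:pgm}, gives
\begin{equation*}
f(z,x)=\|x\|_P^2+\sum_{i<N}(\mu_i+\bar K\xi_i)^2.
\end{equation*}
The characteristic polynomial of the Schur matrix $A-B\bar K$ takes the value $\bar K_i\prod_{l\neq i}(\lambda_i-\lambda_l)$ at $\lambda_i$. This value has modulus between $(\lambda_i-1)^n$ and $(\lambda_i+1)^n$. Thus $c\leq|\bar K_i|\leq c'$ for all stationary weights. For $N$ larger than a plant constant, it follows that
\begin{equation*}
H_{00}\geq(\bar KA^{N-2}B)^2\geq c\lambda_n^{2N},
\end{equation*}
where $H_{00}=\Xi H\Xi^T$.

Let $\bar x$ be an eigenvector for $\lambda_1$ on the boundary of $\mc Y$, and let $x=(1-\eps)\bar x$. Then
\begin{equation*}
\|Gx\|_{H^{-1}}^2=\sum_{i<N}(\bar KA^ix)^2\leq c\lambda_1^{2N}.
\end{equation*}
By \eqref{eq:step}, each iteration increases $\|\Delta^{-\frac12}z\|$ by at most $\sqrt2\|Gx\|_{H^{-1}}$, and $\Delta_{00}\leq2/H_{00}$. Therefore
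\begin{equation*}
|\Xi\mc T^\ell(0,x)|\leq c\,\ell\,(\lambda_1/\lambda_n)^N.
\end{equation*}
Since $A\bar x=\lambda_1\bar x\notin\mc Y$, safety bounds the left side away from zero for small $\eps$. Hence $N$ is bounded in terms of $\ell$ and the plant. The map $\Xi\mc T^\ell(0,\cdot)$ has at most $3^{N\ell}$ affine pieces, so Lemma~\ref{lem:pieces} applies.
\end{proof}

\subsection{Keep the LQR law near the origin}
The reference law \eqref{eq:greedy} has $K^\circ a_0=1$. In contrast, the LQR gain for weights $Q,R\succ0$ has $\bar Ka_0=B^TPB/(R+B^TPB)<1$. The next theorem shows that this difference matters.

\begin{thm}\label{thm:lqr}
Consider a Real Modes plant with $n\geq2$. There are $c,\eps_0>0$ with the following property. If $\eps\leq\eps_0$, and the optimal MPC law of a design stabilizes $(1-\eps)\mc Y$ and equals $-\bar Kx$ near the origin, then
\begin{equation*}
\kappa\geq c\,|1-\bar Ka_0|/\eps.
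\end{equation*}
\end{thm}
\begin{proof}
Use the facet spanned by $a_0,\ldots,a_{n-2}$, with normal $b$. The exponential sum $b^Ta_j$ has $n-1$ zeros, so all $b_i$ are nonzero and it has no other zero. Consequently, $|b^Ta_j|\geq c\|a_j\|$ for all $j\geq n-1$.

Let $\bar x=\sum_ja_jt_j$ lie in this facet, and let $u$ be the optimal input at $(1-\eps)\bar x$. By safety, $(1-\eps)\bar x=\sum_ja_jt_j'$ with $|t_j'|\leq1$ and $t_0'=-u$. Thus
\begin{equation*}
\sum_{j\geq0}a_j(t_j-t_j')=\eps\bar x,\qquad\sum_{j\geq n-1}|b^Ta_j||t_j-t_j'|=\eps b^T\bar x.
\end{equation*}
By the second identity, the terms $j\geq n-1$ contribute $O(\eps)$ to the first. Independence of $a_0,\ldots,a_{n-2}$ then gives $|u+t_0|\leq c\eps$.

Let $x$ be $(1-\eps)$ times the center of the facet. Put $t=(1-\eps)/2$, $x'=x+ta_0$, and $d=S(x')-S(x)+t\Xi^T$. By the preceding bound, the first entry of $d$ satisfies $|d_0|\leq c\eps$. For small $\eps$, the first input is unsaturated at both $x$ and $x'$.

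By \eqref{eq:structure}, the values of $Hz+Gx$ at the two optima differ by $Hd+t\Psi\Xi^T$. The optimality conditions for the first input and for the remaining inputs give, respectively,
\begin{equation*}
(Hd)_0=-t\Psi,\qquad\sum_{j\geq1}d_j(Hd)_j\leq0.
\end{equation*}
Hence $(Hd)_0^2\leq H_{00}\,d^THd\leq H_{00}|d_0||(Hd)_0|$, and so $t|\Psi|\leq H_{00}|d_0|$.

Near the origin the constraints are inactive, so $\bar K=\Xi H^{-1}G$. By \eqref{eq:structure}, $\bar Ka_0-1=(H^{-1})_{00}\Psi$. We conclude that
\begin{equation*}
t\,|1-\bar Ka_0|\leq c\,\eps\,H_{00}(H^{-1})_{00}.
\end{equation*}
The product $H_{00}(H^{-1})_{00}$ is invariant under diagonal scaling and is therefore at most $\kappa$.
\end{proof}

For these plants, a fixed LQR law near the origin, a nearly maximal region of attraction and a bounded condition number cannot be had together. This holds for all horizons, stage weights and diagonal preconditioners.

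\subsection{Use several inputs without augmentation}
\begin{thm}\label{thm:multi}
Consider the Expanding Rotation plant. For every finite $\ell$ there is $\eps>0$ such that no design based on the plant model stabilizes $(1-\eps)\mc Y$ with $\ell$ iterations.
\end{thm}
\begin{proof}
Suppose such designs exist for a fixed $\ell$ and a sequence $\eps\to0$, and let $u_\eps(x)=\Xi\mc T^\ell(0,x)$. Scale each cost so that the smallest of the first three diagonal entries of $\Delta$ is one. Along a subsequence, this entry always belongs to the same input $i_*$. We show that the component $u_{\eps,i_*}$ is Lipschitz uniformly in $\eps$.

The matrix $a_0$ is invertible. Write $x=a_0t$ and $\tilde z=\Delta^{-\frac12}(z+\Xi^Tt)$. By \eqref{eq:step} and \eqref{eq:structure}, one iteration clips
\begin{equation}\label{eq:scaled}
Z\tilde z-\Xi^T\tilde\Psi t
\end{equation}
to the box $\Delta^{-\frac12}(\mc U^N+\Xi^Tt)$. Here $Z=I-\Delta^{\frac12}H\Delta^{\frac12}$ has norm at most one, and $\tilde\Psi=\Xi\Delta^{\frac12}\Xi^T\Psi$.

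For $x\in\mc Y$, the first block of each iterate has norm at most a plant constant $c$. The remaining entries have norm at most that of the previous iterate, since they are clipped to a box containing zero. Thus the $j$-th iterate has norm at most $c\sqrt{j+1}$. If input $i$ is unsaturated after the last iteration, \eqref{eq:scaled} gives
\begin{equation*}
|(\tilde\Psi t)_i|\leq c(1+\sqrt\ell).
\end{equation*}

Let $a_{j,i}$ be column $i$ of $a_j$. For $j\geq1$, let $x_{j,i}$ be the center of a facet spanned by $a_{0,i}$ and $a_{j,i}$. The points $x_{1,i}$, $x_{1,i}+\frac12a_{0,i}$ and $x_{1,i}+\frac12a_{1,i}$ are linearly independent. By Lemma~\ref{lem:forced}, input $i$ is unsaturated at their multiples by $1-\eps$ when $\eps$ is small. This holds for each $i$, so $\|\tilde\Psi\|\leq c\sqrt\ell$.

Clipping is nonexpansive both in its argument and in the translation of the box. The last iterate is therefore Lipschitz in $t$ with constant $1+\ell(1+\|\tilde\Psi\|)$. Since $u_{\eps,i_*}=\tilde z_{i_*}-t_{i_*}$, this input is $c\ell^{3/2}$-Lipschitz in $x$.

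Now put $i=i_*$, and compare the points $x_{j,i}+a_{j,i}$ and $x_{j,i}+2^{-j}a_{0,i}$. By Lemma~\ref{lem:forced}, the limiting values of input $i$ there are $0$ and $-2^{-j}$. The Lipschitz bound gives
\begin{equation*}
1\leq c\,\ell^{3/2}\,\|2^ja_{j,i}-a_{0,i}\|\qquad\text{for all }j\geq1.
\end{equation*}
But $2^ja_{j,i}=O^{-j}a_{0,i}$ comes arbitrarily close to $a_{0,i}$, which is a contradiction.
\end{proof}

\section{Conclusion}
For single-input linear plants with a symmetric input bound, stage-dependent weights, a long horizon and diagonal preconditioning allow two PGM iterations per sample to stabilize any compact subset of the null controllable region. The same holds for $m$ inputs with $m$ auxiliary model states. In general, the count cannot be lowered to one, the weights cannot be stationary, and the auxiliary states cannot be dropped.

The weights constructed here are chosen for stability and do not express a prescribed performance index. Our horizon bound for antistable plants is polynomial in $1/\eps$, with an exponent that depends on the plant and grows with its dimension. Open questions include the shortest horizon compatible with a fixed iteration count, the case of two inputs without augmentation, and the treatment of state constraints.

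\appendix
\section*{Proof of Lemma~\ref{lem:ridge}}
We make three approximations, each with error at most $\gamma\|y\|/3$ on $\|y\|\leq R_0$.

First, let $R'=R_0+r_0$. Multiply $\varphi$ by the radial piecewise linear cutoff that equals one up to radius $R'$ and zero beyond $2R'$. The product is odd and $3L_0$-Lipschitz. Convolve it with a fixed smooth even probability density, rescaled to have support in the ball of radius $\tau\leq r_0/2$. The result $\varphi_1$ is odd and smooth, and it vanishes for $\|y\|\leq r_0/2$. On $\|y\|\leq R_0$ it differs from $\varphi$ by at most $3L_0\tau$, and hence by at most $6L_0\tau\|y\|/r_0$. This fixes $\tau$.

Second, $\varphi_1$ is supported inside the cube $[-3R',3R']^d$, where it has a sine series
\begin{equation*}
\varphi_1(y)=\sum_{k\in\mathbb Z^d\setminus\{0\}}b_k\sin(\omega_k^Ty),
\end{equation*}
with $\omega_k$ a fixed multiple of $k/R'$. The derivatives of $\varphi_1$ of order $d+2$ are $O(L_0\tau^{-d-1})$. Integration by parts gives $|b_k|\|\omega_k\|\leq\Pi\|k\|^{-d-1}$, where $\Pi$ is polynomially bounded in $L_0$, $R_0$ and $1/\gamma$. Dropping the terms with $\|k\|>k_*$ therefore causes an error $O(\Pi\|y\|/k_*)$. This fixes $k_*$.

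Third, replace the sine by its piecewise linear interpolant at the multiples of $\eta>0$. The slopes differ by at most $\eta$, so the error at $t$ is at most $\eta|t|$. The total error is $O(\eta\Pi\|y\|)$, which fixes $\eta$. On $|t|\leq J_0\eta$, the interpolant is odd and has slopes in $[-1,1]$. It therefore equals
\begin{equation*}
\sum_{j=1}^{J_0}\theta_j\sat\Big(\frac{t}{j\eta}\Big),\qquad|\theta_j|\leq2j\eta.
\end{equation*}
Take $J_0=\lceil R_0\max_{\|k\|\leq k_*}\|\omega_k\|/\eta\rceil$ and substitute $t=\omega_k^Ty$ in each retained term. This gives the required form. The quantities $1/\tau$, $k_*$, $1/\eta$ and $J_0$ are polynomially bounded, and so are $J$, $\|\theta\|$ and $\|C\|_F$. \hfill$\square$

\end{document}
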